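# One Chart Suffices: An Elementary Proof that Group-and-Shuffle Orthogonal Matrices Form a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-and-Shuffle ($\mathcal{GS}$) orthogonal matrices are used as compact adapters for large models, and Riemannian methods for training and merging such adapters require them to form a smooth manifold. The known proof of this fact combines a refactorization theorem with the theorem that orbits of compact Lie groups are embedded submanifolds. In this paper we give a proof that assumes neither. We write down one map in whose coordinates the $\mathcal{GS}$ structure means that certain entries vanish and orthogonality means skew-symmetry. The argument consists of two short matrix computations and one application of the inverse function theorem. It covers all permutations and block sizes, and it yields explicit charts, tangent spaces and the dimension.

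## 1. Introduction

Orthogonal fine-tuning [10] adapts a pretrained layer by multiplying it by an orthogonal matrix. To make that matrix both cheap and dense, Gorbunov et al. [6] build it from two block-diagonal factors and fixed permutations. Aliev et al. [1] proved that the resulting set is a smooth manifold, and based their adapter merging method OrthoFuse on this theorem.

Their proof has two parts. A theorem of [6] makes the blocks orthogonal, which turns the set into an orbit of a compact Lie group. The general theorem on such orbits then gives smoothness. Almost all of the work is inside these two cited results.

In this work, we use a property that the orbit argument ignores: block-diagonal matrices form an algebra defined by a pattern of zeros. This makes it possible to verify the definition of a submanifold directly. Our contributions are the following:

- We prove the manifold theorem of [1] using only matrix algebra and the inverse function theorem. The complete proof is in Appendix A.
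- We obtain an explicit chart around every point, from which the tangent space and the dimension can be read off.
- We show separately that the same chart handles the variants remarked on in [1]: special orthogonal, unitary and special unitary blocks, and any invertible middle factor.

## 2. Related Work

**Structured Orthogonal Matrices.** The $\mathcal{GS}$ class [6] generalizes Monarch matrices [5]. Theorem 1 of [6] states that an orthogonal $\mathcal{GS}$ matrix has a representation with orthogonal blocks, and is proved through skeleton decompositions of low-rank submatrices. We reprove it by the standard polar decomposition (Lemma 2), so that nothing has to be imported.

**Manifold Structure.** The closest work is [1, Theorems 2 and 3]. Aliev and Rakhuba [2] use the same orbit argument, compute tangent spaces, and show that smoothness can fail when the blocks are unconstrained. Wu, Rabitz and Hsieh [11] describe the unitary analogues as quotients of Lie groups and compute their dimensions. For invertible blocks, Yoshizawa [12] identifies the kernel of the differential of the parametrization with the intersection of the two block algebras. In contrast to these descriptions by orbits and quotients, we work in coordinates on the ambient matrix space.

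**Classical Coordinates.** Two ideas that we use are classical. Products of exponentials along complementary subspaces serve as coordinates in the proof of the closed subgroup theorem [9, Theorem 20.12]. Finding the fixed points of a symmetry in a chart that makes it linear is the idea of Bochner's linearization theorem [3]. We invoke neither theorem. Our addition is a choice of chart in which membership in the $\mathcal{GS}$ class is decided by an exact identity (Lemma 1).

## 3. Preliminaries

### 3.1. $\mathcal{GS}$-orthogonal matrices

**Definition 3.1** ([6, 1]). Fix $n\times n$ permutation matrices $P_L,P,P_R$ and two lists of block sizes, each summing to $n$. An orthogonal matrix is *$\mathcal{GS}(P_L,P,P_R)$-orthogonal* if it equals
$$P_L\,L\,P\,R\,P_R$$
for some real block-diagonal matrices $L$ and $R$ with square blocks of the prescribed sizes.

The blocks are not assumed to be orthogonal. The main text of [1] takes all sizes equal to $b$, and its appendix allows arbitrary sizes, as we do.

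### 3.2. Smooth manifolds

A subset $M$ of a finite-dimensional real vector space $E$ is an *embedded submanifold* of dimension $d$ if each of its points has an open neighborhood $\Omega$ with
$$M\cap\Omega=\Psi(B\cap V).$$
Here $\Psi:B\to\Omega$ is a diffeomorphism from an open set $B\subseteq E$, and $V\subseteq E$ is a linear subspace of dimension $d$ [9, Theorem 5.8]. Such an $M$ is also an embedded submanifold of any embedded submanifold of $E$ that contains it, since the inclusion remains a smooth embedding [9, Corollary 5.30].

We use the *inverse function theorem* in the following form. A smooth map $E\to E$ with invertible differential at $0$ maps every sufficiently small open ball around $0$ diffeomorphically onto an open set.

## 4. Method

Our aim is the following theorem of [1], stated here in the general form given in its appendix.

**Theorem 1.** *For all permutation matrices $P_L,P,P_R$ and all block sizes, the $\mathcal{GS}(P_L,P,P_R)$-orthogonal matrices form an embedded smooth submanifold of $\mathbb R^{n\times n}$, of $\mathrm{GL}_n(\mathbb R)$ and of $\mathrm O(n)$. The same set is obtained if the blocks of $L$ and $R$ are required to be orthogonal.*

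*Proof.* See Appendix A. ∎

Let us describe the idea. After the permutations are absorbed, the set consists of the orthogonal products $LR$ in which each factor has its own fixed pattern of allowed entries. Factors close to $I$ sweep out a smooth piece of this set. The difficulty is to show that factors *far* from $I$ add no further points near $I$. In the orbit argument, this is where compactness is needed.

We label a matrix position $\ell$ if it is allowed in $L$, $r$ if it is allowed only in $R$, and $o$ otherwise. For example, the perfect shuffle with $n=4$ and $b=2$ gives
$$\begin{pmatrix}\ell&r&\ell&o\\ r&\ell&o&\ell\\ \ell&o&\ell&r\\ o&\ell&r&\ell\end{pmatrix}.$$
Split a matrix accordingly as $X=X_\ell+X_o+X_r$, and put
$$\Phi(X)=e^{X_\ell}\,(I+X_o)\,e^{X_r}.\tag{1}$$
The middle factor is deliberately not an exponential. A short computation shows that $I+X_o$ is never a product $LR$ unless $X_o=0$, however large the factors may be. This settles the difficulty. Once $X_o=0$, the map $A\mapsto A^{-\top}$ becomes $X\mapsto -X^\top$, so orthogonality is a linear condition too.

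The variants mentioned in [1, Remark 1] are not part of Theorem 1, but the same map covers them.

**Proposition 1.** *Let $H$ and $K$ be groups of block-diagonal $n\times n$ matrices in which each block ranges independently over $\mathrm O$, $\mathrm{SO}$, $\mathrm U$ or $\mathrm{SU}$ of its size. For every $Q\in\mathrm{GL}_n(\mathbb C)$, the set $HQK$ is an embedded submanifold of $\mathbb C^{n\times n}$.*

*Proof.* See Appendix B. ∎

### 4.1. Comparison with the Orbit Argument

The proof in [1, 2] is brief because it cites the orbit theorem [7, 9]. The table lists what each proof needs when that theorem is proved in the usual way.

| Task | Orbit argument | This paper |
|---|---|---|
| Orthogonal blocks | Low-rank block structure and skeleton decompositions [6] | One matrix square root |
| Smooth structure | Closed subgroup and quotient manifold theorems | The formula (1) |
| Immersion | Equivariant rank theorem | $d\Phi_0=\mathrm{id}$ and the inverse function theorem |
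| Excluding distant factors | Compactness of the group | The identity in Lemma 1 |

## 5. Conclusion

We proved that $\mathcal{GS}$-orthogonal matrices form a smooth manifold by exhibiting coordinates in which they form a linear subspace. The proof uses no group actions, stabilizers, quotients or compactness, and it produces the charts explicitly.

## A. Smoothness

Let $\mathcal L$ be the set of all matrices $P^\top LP$, and $\mathcal R$ the set of all matrices $R$, where $L$ and $R$ are block-diagonal with the prescribed sizes. Write $\mathcal{LR}$ for the set of products of an element of $\mathcal L$ and an element of $\mathcal R$. Since $P_LLPRP_R=(P_LP)(P^\top LP)R\,P_R$, the set in Theorem 1 is the image of
$$M=\mathcal{LR}\cap \mathrm O(n)$$
under the linear isomorphism $A\mapsto P_LPAP_R$. So it suffices to study $M$.

There are partitions $\{\alpha_i\}$ and $\{\beta_j\}$ of $\{1,\dots,n\}$ such that $\mathcal L$ consists of all matrices supported on $\bigcup_i\alpha_i\times\alpha_i$, and $\mathcal R$ of all matrices supported on $\bigcup_j\beta_j\times\beta_j$. We call these sets of positions the two *patterns*. Both $\mathcal L$ and $\mathcal R$ contain $I$. Both are closed under products, transposes, inverses, exponentials and positive definite square roots, since these operations act block by block [8].

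Split every matrix as $X=X_\ell+X_o+X_r$. Here $X_\ell$ keeps the entries in the pattern of $\mathcal L$, $X_r$ keeps the remaining entries in the pattern of $\mathcal R$, and $X_o$ keeps the rest. The splitting commutes with transposition. Block multiplication gives $(LX)_\ell=LX_\ell$ for $L\in\mathcal L$.

**Lemma 1.** *If $Z=Z_o$ and $I+Z\in\mathcal{LR}$, then $Z=0$.*

*Proof.* Let $I+Z=LR$ with $L\in\mathcal L$ and $R\in\mathcal R$. Taking $\ell$-parts gives $I=LR_\ell$. The matrix $R_\ell$ is $R$ with some entries erased, so it lies in $\mathcal R$. Hence $L=R_\ell^{-1}\in\mathcal R$, and $Z=LR-I\in\mathcal R$. But $Z$ vanishes on the pattern of $\mathcal R$. ∎

**Lemma 2** (first proved in [6]). *Every $A\in M$ is a product of an orthogonal matrix in $\mathcal L$ and an orthogonal matrix in $\mathcal R$.*

*Proof.* Let $A=LR$ with $L\in\mathcal L$ and $R\in\mathcal R$. From $A^\top A=I$ we get $L^\top L=(RR^\top)^{-1}$. This positive definite matrix lies in $\mathcal L\cap\mathcal R$, and so does its square root $S$. In $A=(LS^{-1})(SR)$ the first factor is orthogonal, hence so is the second. ∎

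*Proof of Theorem 1.* Lemma 2 gives the last assertion, because products of orthogonal matrices are orthogonal. For the first, consider
$$\Phi(X)=e^{X_\ell}(I+X_o)e^{X_r}=I+X+\mathcal O(\|X\|^2).$$
By the inverse function theorem, $\Phi$ maps some open Frobenius ball $B$ around $0$ diffeomorphically onto a neighborhood of $I$. Let $X\in B$.

1. **Structure.** The outer factors of $\Phi(X)$ are invertible elements of $\mathcal L$ and $\mathcal R$. Hence $\Phi(X)\in\mathcal{LR}$ if and only if $I+X_o\in\mathcal{LR}$. By Lemma 1, this holds if and only if $X_o=0$.

2. **Orthogonality.** If $X_o=0$, then
$$\Phi(X)^{-\top}=e^{-X_\ell^\top}e^{-X_r^\top}=\Phi(-X^\top).$$
Since $-X^\top\in B$ and $\Phi$ is injective on $B$, the matrix $\Phi(X)$ is orthogonal if and only if $X=-X^\top$.

Therefore
$$M\cap\Phi(B)=\Phi(B\cap V),\qquad V=\{X:\ X_o=0,\ X^\top=-X\},\tag{2}$$
which is the submanifold condition at $I$.

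Any other point of $M$ is $A=LR$ with orthogonal $L\in\mathcal L$ and $R\in\mathcal R$, by Lemma 2. The linear isomorphism $Y\mapsto LYR$ preserves both $\mathcal{LR}$ and $\mathrm O(n)$, and it sends $I$ to $A$. It therefore carries (2) to the submanifold condition at $A$. Thus $M$ is embedded in $\mathbb R^{n\times n}$, and by Section 3.2 also in $\mathrm{GL}_n(\mathbb R)$ and $\mathrm O(n)$. ∎

**Remark 1.** The chart at $A=LR$ is $X\mapsto Le^{X_\ell}e^{X_r}R$ for $X\in B\cap V$, and the tangent space there is $LVR$. Counting the positions above the diagonal in the two patterns gives
$$\dim M=\sum_i\binom{|\alpha_i|}{2}+\sum_j\binom{|\beta_j|}{2}-\sum_{i,j}\binom{|\alpha_i\cap\beta_j|}{2}.$$
This is the real counterpart of the formula in [11].

## B. Proof of Proposition 1

Theorem 1 does not depend on this appendix.

**Step 1: general subalgebras.** Let $\mathcal E$ be a finite-dimensional real associative algebra with unit $I$ and a linear map $*$ satisfying $(XY)^*=Y^*X^*$ and $X^{**}=X$. Let $\mathcal L,\mathcal R$ be $*$-stable subalgebras containing $I$. Write $\mathrm U(\mathcal L)=\{L\in\mathcal L:L^*L=I\}$, and likewise for $\mathcal R$ and $\mathcal E$.

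Choosing complements separately in the two eigenspaces of $*$, we obtain $*$-stable subspaces $\mathcal R'\subseteq\mathcal R$ and $W$ with
$$\mathcal L+\mathcal R=\mathcal L\oplus\mathcal R',\qquad \mathcal E=\mathcal L\oplus W\oplus\mathcal R'.$$
The second decomposition defines $X_\ell,X_o,X_r$, and hence $\Phi$.

Lemma 1 remains true for small $Z\in W$. Indeed, for $A=I+Z$ close to $I$ we have $\mathcal LA+\mathcal R+W=\mathcal E$, because surjectivity of a linear map is an open condition. If $A=LR$, then $L$ and $R$ are invertible, and $\mathcal LA+\mathcal R=(\mathcal L+\mathcal R)R$ has dimension $\dim\mathcal E-\dim W$. This subspace therefore meets $W$ only in $0$. It contains $A-I=Z$, so $Z=0$.

Items 1 and 2 of Appendix A now apply with $*$ in place of $\top$, on any sufficiently small neighborhood $B$ of $0$ with $B=-B^*$. They show that $\Phi(X)\in\mathcal{LR}\cap\mathrm U(\mathcal E)$ exactly when $X$ lies in $V=\{X:X_o=0,\ X^*=-X\}$. For such $X$ we have $e^{X_\ell}\in\mathrm U(\mathcal L)$ and $e^{X_r}\in\mathrm U(\mathcal R)$. Hence
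$$\mathrm U(\mathcal L)\,\mathrm U(\mathcal R)\cap\Phi(B)=\Phi(B\cap V).\tag{3}$$

**Step 2: the middle factor.** Let $\dagger$ denote the conjugate transpose. Take $\mathcal E=\mathbb C^{n\times n}\times\mathbb C^{n\times n}$ with $(X,Y)^*=(Y^\dagger,X^\dagger)$. Then $\mathrm U(\mathcal E)$ is the graph $\{(A,A^{-\dagger})\}$, which the first projection identifies diffeomorphically with $\mathrm{GL}_n(\mathbb C)$. Put
$$\mathcal L=\{(L,L)\},\qquad \mathcal R=\{(QRQ^{-1},\,Q^{-\dagger}RQ^\dagger)\}.$$
Here $L$ and $R$ range over block-diagonal matrices with the block sizes of $H$ and $K$. Blocks of type $\mathrm O$ or $\mathrm{SO}$ are real, and the others are complex.

On both algebras $*$ acts by $L\mapsto L^\dagger$ and $R\mapsto R^\dagger$. So $\mathrm U(\mathcal L)$ and $\mathrm U(\mathcal R)$ are the compact groups in which $L$ and $R$ are unitary.

**Step 3: determinants.** Let $\delta$ and $\varepsilon$ be the homomorphisms on $\mathrm U(\mathcal L)$ and $\mathrm U(\mathcal R)$ that list the determinants of the blocks of type $\mathrm{SO}$ or $\mathrm{SU}$. Their kernels $H_1$ and $K_1$ project to $H$ and $QKQ^{-1}$.

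For $h\in\mathrm U(\mathcal L)$ and $k\in\mathrm U(\mathcal R)$, the factorizations of $hk$ in these two groups are $(hc)(c^{-1}k)$ with $c\in C=\mathrm U(\mathcal L)\cap\mathrm U(\mathcal R)$. Hence $hk\in H_1K_1$ if and only if
$$(\delta(h)^{-1},\varepsilon(k))\in\Gamma=\{(\delta(c),\varepsilon(c)):c\in C\}.$$
The set $\Gamma$ is a compact subgroup of a torus.

Since $\det e^Y=e^{\operatorname{tr}Y}$, the map $X\mapsto(\delta(e^{X_\ell})^{-1},\varepsilon(e^{X_r}))$ is a continuous homomorphism from $(V,+)$ to this torus. The preimage of $\Gamma$ is therefore a closed subgroup of $V$. Every closed subgroup of a finite-dimensional real vector space agrees near $0$ with a linear subspace [4, Chapter VII, §1.2]. Calling this subspace $V_1$ and shrinking $B$, we obtain from (3) that
$$H_1K_1\cap\Phi(B)=\Phi(B\cap V_1).$$

Multiplying by $H_1$ on the left and $K_1$ on the right carries this condition to every point of $H_1K_1$. So $H_1K_1$ is embedded in $\mathcal E$, and hence in $\mathrm U(\mathcal E)$. Its projection $HQKQ^{-1}$ is then embedded in $\mathrm{GL}_n(\mathbb C)$, and right multiplication by $Q$ finishes the proof. ∎

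## C. Limitations

Like Theorem 1 itself, the argument concerns two block-diagonal factors. It relies on their algebra structure and does not replace the orbit theorem for general compact groups. The charts are local, so they do not provide the global description as a homogeneous space that [1] uses to study geodesics.
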